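# Private Shotgun DNA Sequencing with Few or No Known Genomes: A Computational Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNA sample can be hidden from a sequencer by pooling it with samples whose genomes the client already knows. With a single sequencer and information-theoretic privacy, this consumes essentially one known genome for every genome learned. We show that the requirement disappears if the sequencer is computationally bounded. In our model the sequencer reads several labeled pools mixed in exact, public proportions, and each read covers at most one SNP. The budget is $d$ reads per SNP per target individual, and the sequencer's computation is polynomial in $d$. Assuming subexponential hardness of learning with errors, we give a scheme with no known genomes that leaks $O(\log\log d/\log d)$ bits per allele, for any distribution of the target genomes. Under the same assumption, $\omega(\log\log d/\log d)$ known genomes per target, with independent alleles of frequency bounded away from 0 and 1, reduce the leakage to $d^{-1+o(1)}$. For i.i.d. alleles we prove unconditional lower bounds that match the first leakage up to a constant factor and the second in its exponent.

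## I. Introduction

Human genomes differ mainly at single nucleotide polymorphisms (SNPs), and the alleles at these sites reveal disease risks of a person and of their relatives. Most genomic privacy mechanisms act on data that has already been sequenced. They give no protection against the laboratory that did the sequencing.

Gholami, Maddah-Ali and Motahari [1], [2] proposed to protect the physical sample. A trusted data collector mixes the DNA of $M$ unknown individuals with that of $K$ known individuals, has the mixture read, and subtracts the known part. The scheme of [1] needs several non-colluding sequencers. The structured scheme of [2] needs only one. It takes $K=M$, assumes uniform known alleles, and mixes in proportion to powers of two. At $d$ reads per SNP per unknown individual, it leaks $O(1/\log d)$ bits per allele. Mazooji, Dong and Shomorony [3] later bounded the optimal leakage for one unknown individual hidden among $K$ known ones.

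With a single sequencer, this approach is circular. The known genomes are a one-time pad, so Shannon's bound [4] forces $K\ge(1-o(1))M$ when leakage and error vanish and all individuals come from one population. To learn $M$ genomes privately, the collector must first hold about $M$ private genomes.

We remove this circularity by bounding the sequencer's computation and allowing it to receive several labeled pools. The table gives the resulting optimal leakage for i.i.d. alleles of frequency $p$, where $h$ is binary entropy and $\epsilon$ is the error probability. The computational upper bounds assume subexponential hardness of learning with errors (LWE) [5]. The lower bounds need no hardness assumption.

| Budget $\kappa$ for $K/M$ | Privacy notion | Optimal leakage per allele |
|---|---|---|
| $\kappa<1$ | information-theoretic | at least $(1-\kappa)h(p)-h(\epsilon)$ |
| $0\le\kappa\le c/\log d$ | computational | $\Theta(\log\log d/\log d)$ |
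| $\kappa=\omega(\log\log d/\log d)$ | computational | $d^{-1+o(1)}$ |

Our first scheme takes its mixing proportions from the LWE-based lossy trapdoor function of Peikert and Waters [6]. Pooling evaluates this function over the integers, so the carries leak. Our converse shows that no design can avoid a loss of this order. It uses the anti-concentration method of Halász [7] and a correlation statistic of the kind used in tracing attacks [8].

Our second scheme stretches a few known genomes into a long pseudorandom mask. It is related to subset-sum generators [9] and to LWE with weakly random secrets [10]. Those constructions reduce modulo an integer, which pooling cannot do, and the main work is to control the carries. Lattice hardness of other non-modular linear problems is proved in [11].

Section II gives the model. Sections III and IV present the two schemes, Section V proves the lower bounds, and Section VI concludes.

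## II. Problem Setting

Fix rational numbers $\eta\in(0,1/2)$ and $p\in(0,1/2]$. Put $\sigma^2=p(1-p)$ and $\varphi(t)=1-p+pe^{it}$, so that
$$|\varphi(t)|^2=1-2\sigma^2(1-\cos t).$$
Logarithms are binary unless written $\ln$. All statements are for sufficiently large $d$. *Polynomial* means $d^{O(1)}$ and *negligible* means $d^{-\omega(1)}$. Constants depend only on $\eta$, $p$ and the exponent $\gamma$ below.

As in [2], individuals are haploid, and each fragment can be located in the reference genome and covers at most one of the $N$ SNPs. The unknown and known alleles form matrices $\mathbf X\in\{0,1\}^{M\times N}$ and $\mathbf Y\in\{0,1\}^{K\times N}$, with columns $x_n$ and $y_n$. The entries of $\mathbf Y$ are independent of each other and of $\mathbf X$. Those in column $n$ are Bernoulli$(p_n)$, with $p_n\in[p,1-p]$. Only the collector knows $\mathbf Y$.

A *design* consists of a nonnegative integer $P\times(M+K)$ matrix $W$, with row sums $s_j>0$, and positive read counts $D_1,\dots,D_P$. Row $j$ lists the relative amounts of DNA in pool $j$. The design has *depth at most $d$* if $\sum_jD_j\le dM$. It may be drawn at random together with a secret key, independently of $(\mathbf X,\mathbf Y)$. The numbers $M,K,N$ and the bit length of the design are polynomial.

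Each read samples an individual from its pool and reports the wrong allele with probability $\eta$. Thus the sequencer obtains conditionally independent counts
$$R_{j,n}\sim\mathrm{Bin}\Big(D_j,\ \eta+(1-2\eta)\frac{Z_{j,n}}{s_j}\Big),\qquad Z_n=W\begin{pmatrix}x_n\\y_n\end{pmatrix}.\tag{1}$$
Its *view* $V$ consists of the design and all counts. This also covers several sequencers that all collude. We require two conditions.

- *Reconstruction Condition:* From $V$, $\mathbf Y$ and the key, the collector computes estimates with $\mathbb P(\hat x_n\ne x_n)\le\epsilon$ for every $n$.
- *Privacy Condition:* The scheme is *computationally $\beta$-private* if there is a random string $V^*$ of polynomial length with
$$I(\mathbf X;V^*)\le\beta MN,\tag{2}$$
such that every polynomial-size circuit has negligible advantage in distinguishing $(\mathbf X,V)$ from $(\mathbf X,V^*)$.

This definition follows the idea of pseudoentropy [12]. An efficient attempt to predict the alleles does essentially no better than it would with a view carrying $\beta$ bits per allele.

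Taking $V^*=V$ gives the privacy condition of [2]. In that case, if all alleles are i.i.d. Bernoulli$(p)$ and $\epsilon\le1/2$, Fano's inequality gives $H(\mathbf X\mid V)\le H(\mathbf Y)+MNh(\epsilon)$. This proves the first row of the table.

**Assumption 1 (subexponential LWE).** There are $\gamma\in(0,1)$ and distributions $\chi=\chi_k$ on the integers in $[-k,k]$ with the following property. Let $k$ be large and let $q$ be a power of two with $k^2\le q\le2^{k^\gamma}$. Then no circuit of size $2^{k^\gamma}$ distinguishes samples $(a_i,\langle a_i,u\rangle+e_i\bmod q)$ from uniform samples with advantage above $2^{-k^\gamma}$. Here $u,a_1,a_2,\dots$ are uniform in $\mathbb Z_q^k$, $e_i\sim\chi$, and all are independent.

The usual choice of $\chi$ is a truncated discrete Gaussian of width of order $\sqrt k$. We set
$$k=\lceil(\log d)^{3/\gamma}\rceil,\qquad \alpha=2^{-k^\gamma}\le2^{-\log^3d}.$$
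Our reductions sample auxiliary distributions whose supports have polynomial size. Doing so to $d$ bits of accuracy causes an error much smaller than $\alpha$, which we omit.

## III. Achievable Scheme with No Known Individuals

**Theorem 1.** *Under Assumption 1, there is a scheme with $K=0$, $M=(\log d)^{O(1)}$, depth at most $d$, $\epsilon=1/d$ and a polynomial-time decoder, which for every distribution of $\mathbf X$ is computationally $\beta$-private with*
$$\beta=O\Big(\frac{\log\log d}{\log d}\Big).$$

Let $\Gamma_{m,w}$ be the $m\times mw$ block diagonal matrix with $m$ blocks $(1,2,\dots,2^{w-1})$. It maps $\{0,1\}^{mw}$ bijectively onto $\{0,\dots,2^w-1\}^m$. Set
$$q=2^{\lfloor(\log d)/3\rfloor},\quad w=\lfloor(\log d)/4\rfloor,\quad m=k\log q,\quad M=mw,\quad\Delta=q/2^w.$$
Then $\Delta>2kM$.

The collector draws uniform matrices $U\in\mathbb Z_q^{k\times M}$ and $S\in\mathbb Z_q^{m\times k}$, and an $m\times M$ matrix $E$ with i.i.d. entries from $\chi$. It keeps $S$ as its key and prepares $P=k+m$ pools according to
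$$W\equiv\begin{pmatrix}U\\ SU+E+\Delta\Gamma_{m,w}\end{pmatrix}\pmod q,\tag{3}$$
with entries in $\{1,\dots,q\}$.

### A. Mathematical Model in Data Collector

For any $W$, choose
$$D_j=\Big\lceil\frac{2s_j^2\ln(2Pd)}{(1-2\eta)^2}\Big\rceil.\tag{4}$$
By Hoeffding's inequality, $R_{j,n}/D_j$ deviates from its conditional mean by $(1-2\eta)/(2s_j)$ or more with probability at most $1/(Pd)$. Rounding therefore recovers the integer vector $Z_n$ with probability at least $1-1/d$.

### B. Mathematical Model in Sequencer

Define $W^*$ by (3) with the term $\Delta\Gamma_{m,w}$ removed. Let $V^*$ be generated from $W^*$ and $\mathbf X$ by (4) and (1).

Apply Assumption 1 to each row of $S$ in turn. This shows that $(U,SU+E)$ is indistinguishable from uniform, with advantage at most $m\alpha$. Hence $W$ and $W^*$ are indistinguishable, with advantage at most $2m\alpha$.

For each fixed $\mathbf X$, the view is produced from the matrix by a polynomial-size circuit. Averaging over $\mathbf X$ shows that $(\mathbf X,V)$ and $(\mathbf X,V^*)$ are indistinguishable.

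### C. Proof of Theorem 1

Since $s_j\le Mq$, we have $D_j\le d^{2/3}(\log d)^{O(1)}\le d$. Also $P\le M$, so the depth is at most $d$.

Split $Z_n$ into its first $k$ coordinates $Z'$ and the rest $Z''$. Then
$$Z''-SZ'\equiv Ex_n+\Delta\Gamma_{m,w}x_n\pmod q.$$
Every entry of $Ex_n$ has magnitude at most $kM<\Delta/2$. Rounding to a multiple of $\Delta$ modulo $q$ gives $\Gamma_{m,w}x_n$, and hence $x_n$.

For privacy, fix $U,S,E$. The integer vector $W^*x$ is determined by $Ux\bmod q$, by $Ex$, and by the $P$ carries $\lfloor(W^*x)_j/q\rfloor\in\{0,\dots,M\}$. Since $W^*$ is independent of $\mathbf X$, counting these values gives
$$\frac{I(\mathbf X;V^*)}N\le k\log q+m\log(2kM+1)+(k+m)\log(M+1)=O(m\log\log d).$$
Dividing by $M=mw$ proves the theorem. ∎

### D. Discussion

The theorem allows related individuals and correlated SNPs. One design and key serve polynomially many groups of $M$ individuals, since another group only adds columns to $\mathbf X$. The privacy proof also applies if the sequencer sees $Z_n$ exactly, so reading deeper than requested does not help it.

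**Remark 1.** The proof works for any larger $k\le d^{1/25}$ and gives $\beta=O(\log k/\log d)$. Taking $k$ to be a small power of $d$, any fixed $\beta>0$ requires only polynomial hardness of LWE with polynomial modulus.

## IV. Achievable Scheme with Few Known Individuals

**Theorem 2.** *Under Assumption 1, there is a constant $C$ such that the following holds whenever $C\log\log d/\log d\le\kappa\le1$. There is a scheme with $K\le\kappa M$, $M=(\log d)^{O(1)}$, depth at most $d$, $\epsilon=1/d$ and a polynomial-time decoder, which is computationally $\beta$-private with*
$$\beta=\frac{(\log d)^{C/\kappa}}{d}.$$
*The same scheme works for every distribution of $\mathbf X$ and all frequencies $p_n\in[p,1-p]$ of the independent known alleles.*

We first build noise from biased alleles. We then construct a mask, replace it by an ideal mask, and bound the ideal leakage.

### A. Noise from Known Individuals

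**Lemma 1.** *For each integer $L\ge2$ there are $O(\log L)$ positive integer weights $\omega_i$, with sum $O(L\log^2L)$, such that the following holds. Let $\mu$ be the law of $\sum_i\omega_iY_i$, where the $Y_i$ are i.i.d. Bernoulli$(p')$ and $p'\in[p,1-p]$. For every integer $0\le a<L/2$ there is a law $\mu'$ such that*
$$\mu\ge(1-2a/L)\,\mu'*\lambda\tag{5}$$
*pointwise, for every law $\lambda$ on the integers in $[-a,a]$.*

*Proof.* Let $t=\lceil C_1\log L\rceil$ and $L'=\lceil C_2tL\rceil$. Draw $t$ independent weights uniformly from $\{1,\dots,L'\}$. For $2\pi/L'\le|\theta|\le\pi$, summing a geometric series gives $|\mathbb E\cos(\omega_i\theta)|\le1/2$, so $\mathbb E|\varphi(\omega_i\theta)|^2\le1-\sigma^2$. Some choice of weights therefore satisfies
$$\int_{-\pi}^{\pi}\theta^2\prod_i|\varphi(\omega_i\theta)|^2\,d\theta=O\big(L'^{-3}+(1-\sigma^2)^t\big)=O(L'^{-3}).$$
The implied constant is absolute if $C_1$ is large in terms of $C_2$ and $p$. Replacing $p$ by $p'$ can only decrease $|\varphi|$.

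The law $\mu$ is supported in $[0,tL']$. By Parseval's identity and Cauchy–Schwarz,
$$\sum_z|\mu(z+1)-\mu(z)|=O(\sqrt t/L')\le1/L$$
when $C_2$ is large. So the function $z\mapsto\min_{|i|\le a}\mu(z+i)$ has total mass at least $1-2a/L$. Its convolution with $\lambda$ is at most $\mu$. Normalizing it gives $\mu'$. ∎

We call such a weighted sum an *$L$-noise*.

### B. Mathematical Model in Data Collector

Set
$$P=k^2,\qquad \ell=\lceil2\log d\rceil,\qquad K_0=\Big\lceil\frac{2k\log d}{-\log(1-p)}\Big\rceil,\qquad\Lambda=8PK_0.$$
Let $q$ be the largest power of two not exceeding $\sqrt d/(\log d)^{C_3}$, for a large constant $C_3$.

Choose sets $\mathcal C_1,\dots,\mathcal C_Q\subseteq[P]$, with $Q=O(\ell^2\log P)$, such that
$$j\in F\subseteq[P],\ |F|\le2\ell\quad\Longrightarrow\quad\mathcal C_i\cap F=\{j\}\text{ for some }i.\tag{6}$$
This is a superimposed code [13]. To obtain it, put each element in each set independently with probability $1/(2\ell)$. A given set works for a given pair $(j,F)$ with probability at least $1/(2e\ell)$, and there are at most $P^{2\ell}$ pairs.

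Draw uniform $U\in\mathbb Z_q^{k\times K_0}$ and $S\in\mathbb Z_q^{P\times k}$. Let $B=SU\bmod q$, with entries in $[0,q)$. A *mask* at one SNP is the integer vector
$$T+\sum_{i=1}^Qv_i\mathbf 1_{\mathcal C_i},\qquad T_j=(By)_j+e_j+qc_j.\tag{7}$$
Here $y$ consists of $K_0$ known alleles, each $e_j$ and $c_j$ is a $\Lambda$-noise, and each $v_i$ is a sum of $\ell$ separate $4q$-noises. These all use disjoint sets of known individuals. A mask is thus a nonnegative integer linear function of
$$K_0+O(P\log\Lambda)+O(Q\ell\log q)=O(P\log\log d)$$
known alleles.

The scheme has $M=Pw$ unknown individuals, where $w=\lceil C_4\log\log d/\kappa\rceil$. Its matrix $W$ is defined by
$$Z_n=\Gamma_{P,w}x_n+\text{(first mask)}+\text{(second mask)}.\tag{8}$$
The two masks use the same $B$ and disjoint known individuals. For large $C_4$ we have $K\le\kappa M$. For large $C$ in the theorem we have $2^w\le d^{1/4}$.

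The row sums are at most $q(\log d)^{O(1)}$, with an exponent independent of $C_3$. For large $C_3$, (4) therefore gives depth at most $d$. With probability at least $1-1/d$ the collector recovers $Z_n$, subtracts the masks, and reads off $x_n$.

### C. Mathematical Model in Sequencer

We first describe the exact law of $T$ in another way. Apply (5) to the $\Lambda$-noise with $a=K_0\ge k$, and put $\delta=2K_0/\Lambda=1/(4P)$. Condition on $b_j=(By)_j$.

The law of $e_j$ dominates $(1-\delta)\mu'*\chi$. Since $0\le e_j<q$, the carry $\lfloor(b_j+e_j)/q\rfloor$ lies in $[0,K_0]$. Whatever its value, the law of $c_j$ plus this carry dominates $(1-\delta)\mu'$. So $T_j$ can be generated as follows.

- With probability $(1-\delta)^2$, row $j$ is *good*, and
$$T_j=\rho_j+qc'_j,\qquad\rho_j=\big(\langle S_j,Uy\rangle+e''_j+e'_j\big)\bmod q.\tag{9}$$
Here $S_j$ is row $j$ of $S$, and $c'_j,e'_j\sim\mu'$ and $e''_j\sim\chi$ are independent.
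- Otherwise row $j$ is *bad*, and $T_j$ is drawn from a residual law depending only on $b_j$.

The set $F$ of bad rows is independent of $(S,U,y)$. Rows are bad independently with probability at most $1/(2P)$, so $\mathbb P(|F|>\ell)\le2^{-\ell}$.

Define $T^*$ in the same way, except that when $|F|\le\ell$ the residues $\rho_j$ of the good rows are independent and uniform on $[0,q)$.

**Lemma 2.** *The triples $(S,U,T)$ and $(S,U,T^*)$ are indistinguishable by polynomial-size circuits.*

*Proof.* The bad rows reveal information about the LWE secret $Uy$. We handle this by the double-run argument of [14].

Fix a circuit, a set $F$ with $|F|\le\ell$, and the rows of $S$ indexed by $F$. For $u\in\mathbb Z_q^k$ and an integer vector $z\in[0,K_0q)^F$, consider two experiments. In both, each bad row is drawn from its residual law with $b_j=z_j$, and the good rows of $S$ are uniform. In the first, the good residues follow (9) with $u$ in place of $Uy$. In the second, they are uniform. Let $f(U,z,u)$ be the difference of the two acceptance probabilities. The advantage to be bounded is
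$$\big|\mathbb Ef(U,(By)_F,Uy\bmod q)\big|\le\mathbb E\max_z|f(U,z,Uy\bmod q)|.$$

The maps $y\mapsto Uy\bmod q$ form a universal hash family, because two distinct binary vectors differ by $\pm1$ in some coordinate. Each value of $y$ has probability at most $(1-p)^{K_0}\le d^{-2k}$. By the leftover hash lemma [12], $(U,Uy\bmod q)$ is within total variation distance $\frac12\sqrt{q^kd^{-2k}}\le d^{-k/2}$ of uniform. The advantage is therefore at most
$$d^{-k/2}+\sum_z\big(\mathbb E_{U,u}f(U,z,u)^2\big)^{1/2},\tag{10}$$
where $U$ and $u$ are now independent and uniform.

Fix $z$. Given an LWE challenge, draw $U$ and run the circuit on two disjoint batches of challenge samples, each batch supplying the good rows. Call the outputs $o_1,o_2$. Run it twice more on uniform samples, obtaining $o_3,o_4$. The product $(o_1-o_3)(o_2-o_4)$ lies in $[-1,1]$. Its mean is $\mathbb Ef^2$ for LWE samples and zero for uniform samples. Assumption 1 gives $\mathbb Ef^2=O(\alpha)$.

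There are at most $d^\ell=2^{O(\log^2d)}$ values of $z$, while $\alpha\le2^{-\log^3d}$. Hence (10) is negligible. ∎

Let $V^*$ be the view obtained by replacing $T$ with $T^*$ in all $2N$ masks. Given $(S,U)$, the masks are independent and can be sampled by polynomial-size circuits. Replacing them one at a time shows that $(\mathbf X,V)$ and $(\mathbf X,V^*)$ are indistinguishable.

### D. Proof of Theorem 2

It remains to bound $I(\mathbf X;V^*)$. By (5) with $a=q$, a $4q$-noise can be generated so that, with probability $1/2$, it contains an independent summand uniform on $[0,q)$. So each $v_i$ contains such a summand except with probability $2^{-\ell}$.

Call a SNP *regular* if both of its bad sets have size at most $\ell$ and all $2Q$ variables $v_i$ contain such a summand. This fails with probability at most $(2+2Q)2^{-\ell}\le1/d$. From now on let $F$ be the union of the two bad sets.

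At each regular SNP, set aside one uniform summand from every $v_i$, and the residues $\rho_j$ with $j\notin F$ from both masks. Let $\Omega$ consist of the design and all remaining mask randomness. It is independent of $\mathbf X$. Given $\Omega$, the ideal version of (8) at a regular SNP equals, up to a known constant,
$$g+\sum_{j\notin F}\tau_j\mathbf 1_{\{j\}}+\sum_i\tau'_i\mathbf 1_{\mathcal C_i},\qquad g=\Gamma_{P,w}x_n.\tag{11}$$
The variables $\tau_j,\tau'_i$ are independent. Each is a centered sum of two uniform variables, so it has the triangular law $(q-|t|)_+/q^2$.

For $j\in F$ choose $i(j)$ as in (6). Then
$$g=\sum_{j\in F}g_j\mathbf 1_{\mathcal C_{i(j)}}+\sum_{j\notin F}g'_j\mathbf 1_{\{j\}},$$
with all coefficients of magnitude at most $a:=2\ell2^w\le q$. Thus (11) is a fixed function of at most $P+Q$ independent triangular variables, each shifted by at most $a$.

Compare a shifted triangular law with the reference law $\psi(t)/(q+a)^2$, where $\psi(t)=(q+a-|t|)_+$. The shifted law has the form $(\psi(t)-\psi_1(t))/q^2$ with $0\le\psi_1\le2a$. Its chi-square divergence from the reference is the variance of the likelihood ratio, and is therefore at most
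$$\frac{(q+a)^2}{q^4}\sum_{\psi(t)>0}\frac{4a^2}{\psi(t)}=O\Big(\frac{a^2\log q}{q^2}\Big).$$
This also bounds the relative entropy. Using the product of the reference laws, a regular SNP leaks $O((P+Q)a^2q^{-2}\log q)$ bits. Any other SNP leaks at most $M$ bits.

Given $\Omega$, the channel acts independently on different SNPs, so these bounds add for any distribution of $\mathbf X$:
$$\frac{I(\mathbf X;V^*)}{MN}\le\frac1d+\frac{4^w(\log d)^{O(1)}}d\le\frac{(\log d)^{C/\kappa}}d.\qquad∎$$

### E. Discussion

For every fixed $\kappa>0$, depth $\beta^{-1}(\log(1/\beta))^{O(1/\kappa)}$ suffices. The saving in known genomes arises because a pool uses only $O(\log\log d)$ of them on average, yet receives a pseudorandom mask of about $\frac12\log d$ bits.

## V. Lower Bounds on the Leakage

This section uses no hardness assumption and allows any number of pools.

**Theorem 3.** *There is $c>0$ with the following property. Let all entries of $\mathbf X$ and $\mathbf Y$ be i.i.d. Bernoulli$(p)$. Consider a computationally $\beta$-private scheme with depth at most $d$ and $\epsilon\le p/8$.*

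*(a) For every $K$, we have $\beta\ge c/(d\log^2d)$.*

*(b) If $K\le cM/\log d$, then $\beta\ge c\log\log d/\log d$.*

From the reconstruction condition we use only that each allele has error probability at most $\epsilon$. Running $\lceil\log d\rceil$ independent copies of a scheme preserves this property, the depth and $K/M$. By a hybrid argument it also preserves privacy. We may therefore assume $M\ge\log d$.

### A. Mathematical Model in Data Collector

Fix a design and one SNP, and drop the index $n$. Put $z_j=(R_j-\eta D_j)/\sqrt{D_j}$. Then
$$z=Ax+By+\xi,\qquad [A\ B]_{ji}=(1-2\eta)\sqrt{D_j}\,W_{ji}/s_j.$$
Given $(x,y)$, the coordinates of $\xi$ are independent and centered, with variance at most $1/4$. Also $\operatorname{tr}A^TA\le dM$.

Call a design *reliable* if the optimal probabilities of error for the alleles $x_m$, given $(R,y)$, average at most $p/4$. Given the design, the key and the other SNPs carry no information about this SNP. By Markov's inequality, the design is reliable with probability at least $1/2$.

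**Lemma 3.** *There is a rational $c_0\in(0,1)$ such that no reliable design admits a decomposition $A^TA=F^TF+Q$, with $Q$ positive semidefinite, and a set $J\subseteq[M]$ for which*
$$\operatorname{rank}F\le\frac{2c_0M}{\log d},\qquad|J|\ge\frac M2,\qquad\sum_{m\in J}Q_{mm}\le2c_0M.$$

*Proof.* Suppose they exist. The average error over $J$ is at most $p/2$, so Fano's inequality gives
$$I(x_J;R\mid y,x_{J^c})\ge\tfrac M2\big(h(p)-h(p/2)\big).\tag{12}$$

Condition on $y$ and $x_{J^c}$. We may take $F$ to have $t=\operatorname{rank}F$ rows. Let $g=\lfloor Fx\rfloor$, coordinatewise. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$. Since $\operatorname{tr}F^TF\le dM$, concavity gives
$$H(g)\le\tfrac t2\log\big(2\pi e(1+dM/t)\big)\le2c_0M.$$

Let $x'$ be a conditionally independent copy of $x$ given $g$. All read probabilities lie in $[\eta,1-\eta]$. The relative entropy between the laws of $R$ under $x$ and $x'$ is therefore at most $\|A(x-x')\|^2/(\eta(1-\eta))$ nats. Moreover, $\|F(x-x')\|^2\le t$, and conditioning reduces covariance on average, so
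$$\mathbb E\|A(x-x')\|^2\le t+2\sigma^2\sum_{m\in J}Q_{mm}=O(c_0M).$$
By convexity of relative entropy, $I(x_J;R\mid g)=O(c_0M)$. The left side of (12) is thus $O(c_0M)$, a contradiction for small $c_0$. ∎

### B. Mathematical Model in Sequencer

Let $\Pi$ be the identity in part (a). In part (b), let it be the orthogonal projection onto the orthogonal complement of the column space of $B$. Define
$$G=A^T\Pi A,\quad H=G(G+I)^{-1},\quad\nu=\operatorname{tr}H,\quad L=(G+I)^{-1}A^T\Pi.$$
Then $LA=H$ and $LL^T=H-H^2$, so $\|L\|\le1/2$. Put
$$\bar x=x-p\mathbf 1,\qquad u=L(z-pA\mathbf 1-pB\mathbf 1).$$
The vector $u$ is a function of the view. For the real view, given the design,
$$\mathbb E\langle\bar x,u\rangle=\sigma^2\nu.\tag{13}$$

All inner products among $z$ and the columns of $A$ and $B$ are rational. The statistics below depend only on these inner products and on $x$, and can be computed exactly in polynomial time. If a view violates the depth bound or is otherwise malformed, we set $u=0$ and let every test reject.

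### C. Proof of Theorem 3(a)

At most $2\nu$ eigenvalues of $G=A^TA$ are at least 1, and the others sum to at most $2\nu$. Lemma 3 therefore gives $\nu>c_0M/\log d$ for every reliable design.

Let $\Phi=\sum_n\langle\bar x_n,u_n\rangle$. By (13), its mean for the real view is $\Omega(MN/\log d)$. Every view satisfies $\|u_n\|^2\le dM/4$, so $\Phi$ is polynomially bounded. By indistinguishability, its mean $\mathbb E^*\Phi$ for $V^*$ is also $\Omega(MN/\log d)$.

Fix a view and let $\mathbf X$ be independent of it. Hoeffding's lemma gives $\mathbb Ee^{\lambda\Phi}\le e^{\lambda^2dMN/32}$. By the Donsker–Varadhan inequality,
$$I(\mathbf X;V^*)\ln2\ge\sup_\lambda\Big(\lambda\mathbb E^*\Phi-\frac{\lambda^2dMN}{32}\Big)=\frac{8(\mathbb E^*\Phi)^2}{dMN}=\Omega\Big(\frac{MN}{d\log^2d}\Big).\qquad∎$$

### D. Proof of Theorem 3(b)

Assume $K\le c_0M/\log d$, and set
$$t=\Big\lceil\frac{c_0M}{\log d}\Big\rceil,\qquad r=\Big\lfloor\frac M{2t}\Big\rfloor,\qquad\nu_0=\Big\lfloor\frac t2\ln r\Big\rfloor.$$
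Since $M\ge\log d$, we have $r=\Theta(\log d)$ and $\nu_0=\Theta(M\log\log d/\log d)$. In particular, $\nu_0\to\infty$.

We construct an efficient test of a pair ($x$, view) with two properties.

1. It accepts the real pair with probability at least $1/2$ whenever the design is reliable.
2. For every fixed view, it accepts an independent Bernoulli$(p)$ vector with probability at most $e^{-\sigma^4\nu_0/2}$.

*Case 1: $\nu\ge\nu_0$.* Accept if $\|u\|^2\le\nu$ and $\langle\bar x,u\rangle\ge\sigma^2\nu/2$. Property 2 follows from Hoeffding's inequality.

For the real view, $u=H\bar x+L\xi$. Hence
$$\mathbb E\|u\|^2\le\sigma^2\operatorname{tr}H^2+\tfrac14\operatorname{tr}(H-H^2)\le\nu/4.\tag{14}$$
The terms $\bar x^TH\bar x$ and $\bar x^TL\xi$ are uncorrelated, with variances at most $\operatorname{tr}H^2$ and $\operatorname{tr}LL^T$ respectively. So $\langle\bar x,u\rangle$ has variance at most $\nu$. By (13), (14) and the inequalities of Markov and Chebyshev, the test accepts with probability at least $3/4-4/(\sigma^4\nu_0)\ge1/2$.

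*Case 2: $\nu<\nu_0$.* Let
$$\Psi=(G+I)^{-1/2}G,\qquad\zeta=(G+I)^{-1/2}A^T\Pi z.$$
Then $\Psi^T\Psi=G-H$. For the real view, $\mathbb E\|\zeta-\Psi x\|^2\le\nu/4$.

The test greedily builds $r$ disjoint lists of $t$ columns $\psi_m$ of $\Psi$. Each column must have squared distance at least $c_0$ from the span of its predecessors in the same list. The test accepts if all lists are completed and $\|\zeta-\Psi x\|^2\le\nu_0$.

Suppose the construction gets stuck. Let $J$ index the unused columns, so $|J|\ge M/2$. Let $\Pi'$ project onto the span of the current partial list. Then
$$A^TA=\big[A^T(I-\Pi)A+\Psi^T\Pi'\Psi\big]+\big[\Psi^T(I-\Pi')\Psi+H\big].$$
Both brackets are positive semidefinite. The first has rank at most $K+t-1\le2c_0M/\log d$. The diagonal of the second sums over $J$ to at most $c_0M+\nu_0\le2c_0M$. By Lemma 3, the design is not reliable. Property 1 now follows from Markov's inequality.

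For property 2, fix a view whose lists are complete. Let $\theta$ be a standard Gaussian vector. Using $e^{-\|v\|^2/2}=\mathbb Ee^{i\langle\theta,v\rangle}$ and then Hölder's inequality,
$$\begin{aligned}\mathbb P_x\big(\|\zeta-\Psi x\|^2\le\nu_0\big)&\le e^{\nu_0/2}\,\mathbb E_\theta\prod_m|\varphi(\langle\theta,\psi_m\rangle)|\\&\le e^{\nu_0/2}\prod_{\text{lists}}\Big(\mathbb E_\theta\prod_{m\in\text{list}}|\varphi(\langle\theta,\psi_m\rangle)|^r\Big)^{1/r}.\end{aligned}$$
Given its predecessors in a list, $\langle\theta,\psi_m\rangle$ is Gaussian with variance at least $c_0$. Its reduction modulo $2\pi$ therefore has density bounded by a constant. Also $\int_{-\pi}^\pi|\varphi|^r=O(r^{-1/2})$. Integrating out one factor at a time bounds the last display by
$$e^{\nu_0/2}\big(O(r^{-1/2})\big)^t\le r^{-t/8}\le e^{-\nu_0/4}.$$
This proves property 2.

At every SNP, the test accepts the real pair with probability at least $1/4$. Its acceptance probabilities $a_n$ on $(x_n,V^*)$ therefore average at least $1/5$. Apply data processing to the test's output and use property 2 to get
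$$I(x_n;V^*)\ln2\ge a_n\sigma^4\nu_0/2-\ln2.$$
The columns $x_n$ are independent, so $I(\mathbf X;V^*)\ge\sum_nI(x_n;V^*)=\Omega(N\nu_0)$. ∎

### E. Discussion

Theorems 1–3 give the last two rows of the table in Section I. Under Assumption 1, for i.i.d. alleles and no known genomes, the optimal depth for leakage $\beta$ is $(1/\beta)^{\Theta(1/\beta)}$.

**Remark 2.** The test in part (b) is given $x$, as the privacy condition allows. Leakage of order $1/\log d$ can also be exploited by direct prediction. In the setting of (b), splitting the eigenvalues of $G$ as in Section V-C shows that $K+2\nu>2c_0M/\log d$ for reliable designs. By (13) and (14), the estimate $p\mathbf 1+4\sigma^2u$ then improves the prior mean squared error by $\Omega(1/\log d)$ per allele.

## VI. Conclusion and Future Steps

Under subexponential LWE, a collector holding no known genome can use one computationally bounded sequencer with vanishing leakage per allele. A vanishing fraction of known genomes then brings the leakage down to $d^{-1+o(1)}$. For i.i.d. alleles and public designs, the first rate is optimal up to a constant factor and the second has the optimal exponent.

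We locate the transition between the two regimes only up to a factor of about $\log\log d$ in $K/M$, and closing this gap is open. The results are asymptotic, and the schemes need very precise mixing. Tolerating laboratory errors in the proportions, and finding useful parameters at moderate depth, are the next steps toward practice.
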